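# Polylogarithmically Many Counterfactual Comparisons Decide Almost as Well as the Whole Database in Fixed-Dimensional Bayesian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment-effect model fitted to imbalanced observational data can be improved by asking an expert which treatment would have been better for past units. We study how many such comparisons one decision needs. The benchmark is the smallest Type S (sign) error rate $\gamma^*$ attainable after asking about all $n$ units. Suppose the effect is linear in a fixed number $d$ of parameters with a log-concave posterior. Each unit can be queried once, and the expert errs independently at known rates bounded away from $1/2$. We prove that, for every database and every target, $\mathrm{poly}(\log(n/\delta),1/\varepsilon)$ comparisons achieve error $(1+\varepsilon)\gamma^*+\delta$. With exact answers, $O(\log n+\varepsilon^{-(d-2)/2})$ expected comparisons achieve $(1+\varepsilon)\gamma^*$. This is optimal for $d\ge3$ once $n$ is polynomially large in $1/\varepsilon$, while methods that ignore the target can need $\Omega(n^{1-2/d})$ comparisons. For exact answers we also obtain a polylogarithmic bound for squared-exponential Gaussian processes on bounded domains of fixed dimension. All bounds count queries, not computation.

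## 1 Introduction

When treated and control units have different covariates, a fitted model may remain unsure whether a treatment helps a new patient. Sundin et al. (2019) proposed to query an expert about counterfactuals of past patients, choosing the queries to reduce the Type S error of the decision at hand. In their experiments a few queries helped considerably, particularly comparisons between the two treatments. They gave no guarantee for the procedure.

A user of such a system needs to know when to stop asking. The most the expert can provide is an answer for every unit in the database. How many answers secure almost all of that value?

Active learning theory suggests a discouraging answer. Identifying a linear classifier can require every label in the pool, even in the plane (Dasgupta, 2004). The usual remedies assume well-spread covariates or synthesized queries, and neither suits imbalanced records. Moreover, an expert who is asked twice will repeat a mistake, so errors cannot be averaged away.

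Our main claim is that, for a Bayesian linear model of fixed dimension with a log-concave posterior, knowing the target removes these obstacles.

**Technical contributions**

1. With independent expert errors at known rates, polylogarithmically many comparisons come within a factor $1+\varepsilon$, plus $\delta$, of the whole database (Theorem 1). No overlap or margin is assumed, and the target may lie far from all the data.
2. With exact answers we remove $\delta$ and find the optimal order of the number of queries (Theorems 2 and 3). The upper bound extends, with an additive $\delta$, to squared-exponential Gaussian processes (Corollary 1).
3. Decision-making awareness gives an exponential saving: $O(\log n)$ exact queries against $\Omega(n^{1-2/d})$ for every method that ignores the target (Theorem 3).

## 2 Related Work

Golovin et al. (2010) and Chen et al. (2017) give decision-oriented policies whose cost is comparable to that of an optimal policy. That optimal cost can be as large as $n$. We bound the optimal cost itself.

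Logarithmic label complexity for linear classifiers is known under regularity of the covariates (Freund et al., 1997; Balcan and Long, 2013), and with queries that compare two different units (Kane et al., 2017). Sharma (2026) obtains it from unlimited pools with full angular support, and shows that pools of prescribed size do not suffice. Closest in aim is the active local learning of Backurs et al. (2020), who predict at a given point with additive error over Lipschitz classes. We know of no earlier polylogarithmic bound relative to the full-pool Bayes error for arbitrary pools and targets, even with exact answers.

Several tools come from elsewhere. Lemma 1 adapts to log-concave measures the quantitative Helly theorem for volume of De Loera et al. (2017), including their use of polarity. The constant-factor version for log-concave functions is due to Ivanov and Naszódi (2022). Testing a certificate for the majority labeling is a classical device in exact learning (Hegedűs, 1995). The subsampling in Lemma 2 follows Clarkson and Shor (1989). Selecting queries from posterior draws goes back to query by committee (see Freund et al., 1997), and fractional powers of likelihood ratios are standard in posterior analysis.

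## 3 Problem Formulation

### 3.1 Setup

The treatment effect is $\tau_w(x)=\langle w,\psi(x)\rangle$, where $w\in\mathbb R^d$, $d\ge2$, and $\psi$ is any feature map. The database has units $x_1,\dots,x_n$ and the target is $\tilde x$. We take their features to be nonzero. Let $\pi$ be the posterior of $w$ given the observational data.

The *label* of unit $i$ is $c_i(w)=\mathbb I\{\tau_w(x_i)>0\}$. Querying it returns an *answer* $z_i\in\{0,1\}$, and each unit can be queried once. A policy queries adaptively, possibly at random, and then takes an action $a\in\{0,1\}$.

Let $\Omega_a$ be the halfspace of those $w$ for which $a\ne\mathbb I\{\tau_w(\tilde x)>0\}$. The *Type S error rate* of the policy is $\gamma=\Pr(w\in\Omega_a)$, with $w\sim\pi$. The benchmark is
$$\gamma^*=\mathbb E\min_a\Pr(w\in\Omega_a\mid z_1,\dots,z_n).$$

### 3.2 Assumptions

**Assumption 1 (Posterior).** $\pi$ has a log-concave density.

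*Comment.* This holds for linear regression with known noise variance, and for logistic regression on the logit scale, under Gaussian priors and ignorable treatment assignment. Imbalance enters only through $\pi$, and our bounds are uniform in $\pi$.

**Assumption 2 (Expert).** Given $w$, the answers are independent and $\Pr(z_i\ne c_i(w))=\rho_i$, with known $\rho_i\le\rho<1/2$. Answers are *exact* if $\rho=0$.

## 4 Methods

**Preliminaries.** We write $C$ for absolute constants and $c_d,C_d$ for positive constants depending only on $d$. Boundaries of halfspaces are null and are ignored. A *cell* is the set of all $w$ with a given label vector, provided it has positive probability. There are at most $N=(3n)^d$ cells.

Let $\mu_a$ be the restriction of $\pi$ to $\Omega_a$. It is log-concave, and $\pi=\mu_0+\mu_1$. For $b\in\{0,1\}^n$ and $B\subseteq[n]$, put
$$P_B(b)=\{w: c_i(w)=b_i\text{ for all }i\in B\}.$$

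**Lemma 1 (Certificates).** Let $\mu$ be a finite measure with a log-concave density, and let $\varepsilon\in(0,1/4]$. For all $b$ and $I\subseteq[n]$ there is $B\subseteq I$ with
$$\mu(P_B(b))\le(1+\varepsilon)\,\mu(P_I(b)),\qquad |B|\le C_d\,\varepsilon^{-(d-2)/2}.$$
If the features are polynomials of degree at most $q\ge1$ in $p$ covariates, one can instead take $|B|\le(Cqd^{3/2}/\varepsilon)^{2p}$.

### 4.1 Elicitation from an Expert Who Errs

*Sketch of proof.* Further answers are almost useless once all unqueried labels are jointly predictable, in the same way, under either sign of the effect. We therefore want a small batch of queries that exposes most departures from a predicted labeling. For a log-concave posterior, Lemma 1 supplies one, but noisy answers destroy log-concavity. We let the policy select queries from its own posterior draws only. Given those draws, the next draw has a monotone weight (Lemma 3), and one small batch serves all monotone weights (Lemma 2).

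Let $\mathcal H$ be a family of halfspaces of the form $\{c_i=0\}$ or $\{c_i=1\}$. Let $V(u)$ be the set of its members that do not contain $u$. Call a function $W\ge0$ *$\mathcal H$-monotone* if $V(u')\subseteq V(u)$ implies $W(u')\ge W(u)$.

**Lemma 2 (Certificates for monotone weights).** Let $\mu\le\pi$ have a log-concave density. For all $\mathcal H$, $b$, $I$, integers $k\ge1$ and $\eta\in(0,1/4]$, there is $B\subseteq I$ with $|B|\le C_d(k^{3d+2}\log N/\eta)^{d/2}$ such that every $\mathcal H$-monotone $W$ satisfies
$$\int_{P_B(b)\setminus P_I(b)}\mathbb I\{|V(u)|\le k\}\,W(u)\,d\mu\le\eta\int W\,d\mu .$$

**The policy.** Put $\lambda_a=\mu_a+\delta\pi$. Let $S_t$ be the units queried before round $t$, with $S_1=\emptyset$. For a finite measure $\lambda$, let $\lambda^t$ be its normalized Bayes update given the answers on $S_t$. The parameters $T,r,k,\eta$ are set in Appendix B. Round $t=1,\dots,T$ has five steps.

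1. Draw $r$ points from $\lambda_0^t$. Let $b_t$ be the coordinatewise majority of their labels.
2. Draw $v_t$ from $\pi^t$. Let $U_t$ contain each unit $i$ for which some earlier draw $u$, made in a round $s\le t$ with $i\in S_s$, has $c_i(u)\ne c_i(v_t)$. Let $\mathcal H_t$ consist of $\{c_i=c_i(v_t)\}$ for $i\in S_t$ and $\{c_i\ne c_i(v_t)\}$ for $i\in U_t$.
3. Apply Lemma 2 to each of $\mu_0,\mu_1$, with $\mathcal H_t$, $b_t$ and $I=[n]\setminus S_t$. Choose the two sets by a fixed rule, and let $B_t$ be their union.
4. Draw $u_{t,a}$ from $\lambda_a^t$ for $a=0,1$.
5. Query $B_t$.

Finally, take the action with the smaller posterior error. Note that $B_t$ is a function of the draws up to $v_t$.

**Lemma 3 (Draws reveal errors monotonically).** Condition on all draws up to and including $v_t$, but not on the answers. Then $u_{t,a}$ has an $\mathcal H_t$-monotone density with respect to $\lambda_a$.

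**Theorem 1.** Under Assumptions 1 and 2, let $\varepsilon,\delta\in(0,1/4]$. For every database and target, the policy satisfies
$$\gamma\le(1+\varepsilon)\gamma^*+\delta,$$
and on every run its number of queries is at most
$$C_d\left(\frac{\log(n/\delta)}{\varepsilon(1-2\rho)}\right)^{Cd^2}.$$

*Comment.* The bound stays polylogarithmic when $\delta$ is any negative power of $n$.

### 4.2 Exact Comparisons

With exact answers a simpler policy suffices. It repeats the following.

- (i) If some label equals 1 with posterior probability in $[1/3,2/3]$, query it.
- (ii) Otherwise let $b$ be the vector of more probable labels, and let $a(b)$ minimize $\mu_a(P_{[n]}(b))$. Query the set $B(b)$ that Lemma 1 gives for $\mu_{a(b)}$, $b$ and $I=[n]$, reusing known answers. If all answers agree with $b$, stop and take action $a(b)$.

**Theorem 2.** Under Assumption 1, with exact answers and $\varepsilon\in(0,1/4]$, this policy has $\gamma\le(1+\varepsilon)\gamma^*$. Its expected number of queries is at most
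$$2.5\,d\log(3n)+C_d\,\varepsilon^{-(d-2)/2}.$$
For polynomial features of degree at most $q$ in $p$ covariates, the second certificate of Lemma 1 gives at most $(Cqd^2/\varepsilon)^{2p}\log(3n)$ expected queries.

### 4.3 Gaussian Process Models

The last bound is polynomial in the number of features, so it survives the passage to a nonparametric prior.

**Corollary 1.** Let the two response functions be independent centered Gaussian processes on $\mathbb R^p$ with fixed squared-exponential kernels, and let $\tau$ be their difference. Assume that:

- the covariates and assignments are fixed, and the outcome likelihood is log-concave in the responses;
- all units and the target lie within distance $\varrho$ of the origin, measured in the length-scales of each kernel;
- the answers are exact.

For $\varepsilon,\delta\in(0,1/4]$ put $q=\lceil41\varrho^2+\log(6n^2/\delta)\rceil$. Then some policy achieves $\gamma\le(1+\varepsilon)\gamma^*+\delta$ with at most $q^{Cp^2}\varepsilon^{-2p}$ expected queries. Here errors and query counts are also averaged over the observational outcomes.

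## 5 Lower Bounds and Examples

**Theorem 3.** Let $d\ge3$, let $\pi$ be standard Gaussian, and let the answers be exact.

(a) Let $\varepsilon\in(0,1/4]$ and $n\ge C_d\varepsilon^{-3d}$. For some features, database and target, every policy with $\gamma\le(1+\varepsilon)\gamma^*$ makes at least $c_d(\log n+\varepsilon^{-(d-2)/2})$ expected queries.

(b) Let $\psi(x)=(1,-x)$, and draw the units and the target independently and uniformly from the unit sphere of $\mathbb R^{d-1}$. On average over this draw, $\gamma^*\le d/(n+1)$. Any policy that makes $m\ge1$ expected queries, and sees $\tilde x$ only afterwards, has average error at least $c_d\,m^{-d/(d-2)}$.

In (b), reaching $2\gamma^*$ therefore takes $\Omega(n^{1-2/d})$ queries for uncertainty sampling, information gain about $w$, and every other rule that ignores the target. Theorem 2 needs $O(\log n)$.

Three examples show the role of the hypotheses.

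- *With errors, $\delta$ is needed.* Take a standard Gaussian $\pi$, all $\rho_i=\rho>0$, and $n$ copies of the target. Then $\gamma^*$ is exponentially small in $n$, while $m$ queries err with probability at least $\rho^m/2$.
- *Comparisons matter.* If the same database returns the effect plus Gaussian noise, $m$ queries give error of order $m^{-1/2}$. A constant fraction of the database is then needed.
- *Assumption 1 cannot be dropped.* Put the units on a short circular arc, with $\psi(x)=(1,-x)$. Give mass $1/2$ to $w=(1,0,0)$ and mass $1/(2n)$ to each $(1,(1+h)x_i)$, with $h$ so small that this point changes only label $i$. Choose a target that separates the first point from the others. With exact answers $\gamma^*=0$, but $m$ queries leave error at least $(1-m/n)/2$.

## 6 Discussion and Conclusions

In the models studied here, imbalance affects how reliable a decision can become, which is measured by $\gamma^*$. Our bounds on the number of comparisons needed to approach that reliability do not depend on it.

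The proof of Theorem 1 uses Assumption 1 only through log-concavity of $\mu_0$ and $\mu_1$. Reweighting $\pi$ by $|\tau_w(\tilde x)|$ preserves this property. The theorem therefore also holds for expected regret, with additive term $\delta\,\mathbb E|\tau_w(\tilde x)|$.

The exponent in Theorem 1 is large, and we do not claim that the policy is practical. Its optimal value, unknown error rates, and Gaussian processes with an erring expert remain open. Our policies also differ from the one-step criterion of Sundin et al., about which we make no claim.

## Appendix A. Certificates

We use the following published facts. In F1–F4, $g$ is a log-concave probability density on $\mathbb R^d$.

- **F1.** Every halfspace containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007, Section 5).
- **F2.** Suppose $g$ is isotropic, meaning centered with identity covariance. Then its one-dimensional marginals have density at most 1, $\Pr(|u|>R\sqrt d)\le e^{1-R}$, and $\Pr(|u|\le1/30)\ge c_d$ (same source).
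- **F3.** $\sup g\le e^d g(\text{mean})$ (Fradelizi, 1997).
- **F4.** If $\Pr(|u|\le R)\ge3/4$, then $\Pr(|u|>sR)\le3^{-s/2}$ for $s>1$ (Borell, 1974).
- **F5.** For $t\in(0,1)$, a compact convex subset of the unit ball of $\mathbb R^D$ contains a polytope with at most $C_Dt^{-(D-1)/2}$ vertices that is within Hausdorff distance $t$ of it (Bronshtein and Ivanov, 1975).
- **F6.** Any $J\ge p$ polynomials of degree at most $q$ on $\mathbb R^p$ realize at most $(4eqJ/p)^p$ strict sign patterns (Warren, 1968).
- **F7.** Every finite family of upper semicontinuous log-concave functions on $\mathbb R^d$ has a subfamily of at most $3d+2$ members whose pointwise minimum has integral at most $A=(100d)^{5d/2}$ times that of the minimum of the whole family (Ivanov and Naszódi, 2022, Theorem 1.2).

**Proof of Lemma 1.** Write $Q=P_I(b)$, and regard all halfspaces as open. If $\mu(Q)=0$, then $Q$ misses the interior of the support of $\mu$, which is convex. Helly's theorem gives $|B|\le d+1$ with $\mu(P_B(b))=0$.

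Otherwise choose coordinates $w=\bar w+Mu$ in which $\mu$ conditioned on $Q$ is isotropic. Constraint $i$ becomes $\langle a_i,u\rangle<1$, where
$$a_i=-M^\top\psi(x_i)/\langle\bar w,\psi(x_i)\rangle .$$
By F1 and F2, $1/e\le\Pr(0\le\langle a_i,u\rangle<1)\le1/|a_i|$, so $|a_i|\le e$. Put $t=\varepsilon/(50d^{3/2})$.

*Choice of $B$.* We choose $B$ so that every $a_i$, $i\in I$, is within distance $t$ of $\mathrm{conv}\{a_j:j\in B\}$. All constraint boundaries pass through $w=0$, so the $a_i$ lie in an affine space of dimension $d-1$. Fact F5 and Carathéodory's theorem give $|B|\le C_dt^{-(d-2)/2}$.

For polynomial features, take instead a maximal $t$-separated subset, of size $K$. An affine functional with standard Gaussian coefficients separates two of its points $a,a'$ with probability proportional to the angle between $(a,1)$ and $(a',1)$. This angle is at least $t/(1+e^2)$, so the probability is at least $t/27$. Hence some $J=\lceil54t^{-1}\log K\rceil$ functionals give the $K$ points distinct strict sign vectors.

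By the formula for $a_i$, these vectors are determined by the signs of $J+1$ polynomials of degree at most $q$ at $x_i$. If $J+1<p$, then $K\le2^p$. Otherwise F6 shows that $y=K^{1/p}$ satisfies
$$y\le C(q/t)(1+\log y)\le2C(q/t)\sqrt y .$$
In both cases $K\le(Cq/t)^{2p}$.

*Mass near the origin.* Let $P=P_B(b)$, and let $g$ be the density of $\mu$. For $u\in P$ we have $\langle a_i,u\rangle<1+t|u|$ for all $i\in I$. So $y=u/(1+s)$ lies in $Q$, where $s=t|u|$. The map $y\mapsto u$ has Jacobian $(1+s)^{d+1}$. Log-concavity, and F3 applied to $g\mathbb I_Q$, give
$$g(u)\le g(y)\big(g(y)/g(0)\big)^s\le g(y)e^{ds}.$$
If $|u|\le1/t$, then $s\le2t|y|$. With $\beta=6d^{3/2}t=0.12\,\varepsilon$, the tail bound in F2 yields
$$\mu(P\cap\{|u|\le1/t\})\le\int_Qe^{6dt|y|}\,d\mu\le\frac{e^\beta}{1-\beta}\,\mu(Q)\le(1+\varepsilon/2)\,\mu(Q).$$

*Mass far away.* Suppose $\mu(P)>(1+\varepsilon)\mu(Q)$. Choose $R>1/t$ with $\mu(P\cap\{|u|\le R\})=(1+\varepsilon)\mu(Q)$. Let $\omega$ be $\mu$ conditioned on this convex set. The last display gives $\omega(|u|>1/t)\ge0.4\,\varepsilon$.

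On the other hand, Markov's inequality on $Q$ gives $\omega(|u|\le4\sqrt d)\ge\frac{15/16}{5/4}=\frac34$. By F4, $\omega(|u|>1/t)\le3^{-6/\varepsilon}<0.4\,\varepsilon$. This is a contradiction. ∎

**Proof of Lemma 2.** Consider $u$ in a cell with $|V(u)|\le k$, and put
$$Q(u)=\bigcap_{H\in\mathcal H\setminus V(u)}H=\{u':V(u')\subseteq V(u)\}.$$
Apply F7 to the density of $\mu$ multiplied by the indicators of these halfspaces. Some $3d+2$ or fewer of them have an intersection of measure at most $A\mu(Q(u))$.

Keep each member of $\mathcal H$ independently with probability $1/(k+1)$, and let $G$ be the intersection of those kept. With probability at least $e^{-1}(k+1)^{-3d-2}$, all the halfspaces just found are kept and none of $V(u)$ is. In that event $u\in G$ and $\mu(G)\le A\mu(Q(u))$.

Repeat this $K=\lceil e(k+1)^{3d+2}(1+\log N)\rceil$ times and take a union bound over cells. This gives convex sets $G_1,\dots,G_K$ such that each $u$ considered can be assigned an index $j$ with
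$$u\in G_j,\qquad\mu(G_j)\le A\mu(Q(u)).$$

Apply Lemma 1 to the restriction of $\mu$ to each $G_j$, with tolerance $\eta/(AK)$. Let $B$ be the union of the resulting sets. It has the stated size, and $E=P_B(b)\setminus P_I(b)$ satisfies $\mu(E\cap G_j)\le\eta\,\mu(G_j)/(AK)$.

Now let $W$ be monotone. It takes finitely many values. Among the points assigned to $j$, if there are any, let $u_j$ maximize $W$. Since $W\ge W(u_j)$ on $Q(u_j)$, the points of $E$ assigned to $j$ contribute at most
$$W(u_j)\,\mu(E\cap G_j)\le\frac\eta K\,W(u_j)\,\mu(Q(u_j))\le\frac\eta K\int W\,d\mu .$$
Sum over $j$. ∎

## Appendix B. An Expert Who Errs

Write $p(z_S\mid u)$ for the likelihood of the answers on $S$, and $p_\lambda(z_S)=\int p(z_S\mid u)\,d\lambda$.

**Proof of Lemma 3.** Let $v=v_t$ and $u=u_{t,a}$. List the draws before $v$ as $u_1,u_2,\dots$. Draw $u_j$ uses a base measure $\lambda_{(j)}\in\{\lambda_0,\lambda_1,\pi\}$ and the answers on a set $S_{(j)}\subseteq S=S_t$. Once the values of the draws are fixed, so are all these sets.

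Think of all $n$ answers as generated in advance, and sum out those outside $S$. With respect to the product of the base measures, the joint density of the draws is
$$\sum_{z_S}p_\pi(z_S)\left[\prod_j\frac{p(z_{S_{(j)}}\mid u_j)}{p_{\lambda_{(j)}}(z_{S_{(j)}})}\right]\frac{p(z_S\mid v)}{p_\pi(z_S)}\,\frac{p(z_S\mid u)}{p_{\lambda_a}(z_S)} .$$
The factor $p_\pi(z_S)$ cancels, which leaves an expectation over $z_S\sim p(\cdot\mid v)$.

Let $\xi_i$ be the likelihood ratio of label $1-c_i(v)$ to label $c_i(v)$ given $z_i$. Under $p(\cdot\mid v)$, the $\xi_i$ are independent and nonnegative, with means at most 1. Put $J(u')=\{i\in S:c_i(u')\ne c_i(v)\}$. After dividing numerator and denominator by $p(z_{S_{(j)}}\mid v)$, the $j$th ratio is
$$\frac{\prod_{i\in J(u_j)\cap S_{(j)}}\xi_i}{\int\prod_{i\in J(u')\cap S_{(j)}}\xi_i\;d\lambda_{(j)}(u')} .$$
The numerator involves only units in $U_t$. The denominator is nondecreasing in every $\xi_i$, and it is positive because the cell of $v$ contributes to it. The denominator for $u$ has the same two properties.

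As a function of $u$, the density is therefore
$$W(u)=\mathbb E\Big[G(\xi)\prod_{i\in J(u)}\xi_i\Big],$$
where $G\ge0$ does not depend on $u$ and is nonincreasing in each $\xi_i$ with $i\notin U_t$. For such an $i$, with the other coordinates fixed, Chebyshev's association inequality gives $\mathbb E[\xi_iG]\le\mathbb E[\xi_i]\,\mathbb E[G]\le\mathbb E[G]$. Thus adding units outside $U_t$ to $J(u)$ cannot increase $W$.

Finally, $V(u')\subseteq V(u)$ implies that $J(u')\subseteq J(u)$ and that these two sets agree on $U_t$. Hence $W(u')\ge W(u)$. ∎

**Proof of Theorem 1.** Let $\kappa=(1-2\rho)^2$ and $L=\log(N/\delta)$. Set:

- $T=\lceil C_0L^2/(\kappa\varepsilon)\rceil$, for a large absolute constant $C_0$;
- $r$ equal to the least odd integer above $18\log(8nT/\delta)$;
- $R=T(r+3)$, the total number of draws;
- $\ell=\lceil(2/\kappa)\log(16NR/\delta^2)\rceil$, $k=2\ell(R+1)$ and $\eta=\varepsilon/128$.

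Each of $T$, $k$, $\log N$ and $1/\eta$ is at most $C_d(\log(n/\delta)/(\kappa\varepsilon))^C$. Lemma 2 now gives the query bound.

Define
$$D_t=P_{[n]\setminus S_t}(b_t),\qquad E_t=P_{B_t}(b_t)\setminus D_t .$$
Call round $t$ *settled* if $\lambda_a^t(D_t)\ge1-\varepsilon/2$ for both $a$. Each of Steps 1–4 discards an event of probability at most $\delta/8$. Step 5 shows that a settled round exists outside these events.

*Step 1: the votes are plausible.* By Hoeffding's inequality, a label of probability below $1/3$ wins a vote with probability at most $e^{-r/18}$. We may therefore assume $\lambda_0^t(c_i=b_{t,i})\ge1/3$ for all $t$ and $i$.

*Step 2: the draws stay close to the truth.* Condition on the cell $Q^*$ of $w$. For a cell $Q$, let $\Lambda_t(Q)$ be the likelihood ratio of $Q$ to $Q^*$ on $S_t$. Let $\Delta_t(Q)$ count the units of $S_t$ on which their labels differ.

Each such unit, when queried, multiplies $\Lambda_t(Q)$ by a fresh factor $\xi$ with
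$$\mathbb E\xi\le1,\qquad\mathbb E\sqrt\xi=2\sqrt{\rho_i(1-\rho_i)}\le e^{-\kappa/2}.\tag{1}$$
Hence $\mathbb E[\sqrt{\Lambda_t(Q)}\,e^{\kappa\Delta_t(Q)/2}]\le1$. Also, $\pi^t(Q)$ is at most both 1 and $\pi(Q)\Lambda_t(Q)/\pi(Q^*)$, so it is at most the square root of the latter. A draw from $\pi^t$ thus has $\Delta_t>\ell$ with probability at most
$$\sum_{Q^*,Q}\sqrt{\pi(Q^*)\pi(Q)}\;e^{-\kappa\ell/2}\le Ne^{-\kappa\ell/2}.$$
Since $\delta\pi\le\lambda_a\le2\pi$, we have $\lambda_a^t\le(2/\delta)\pi^t$. By a union bound over the $R$ draws, we may assume that every draw of round $t$ differs from $w$ on at most $\ell$ units of $S_t$.

It follows that $|U_t|\le2\ell R$ and $|V_t(u_{t,a})|\le2\ell+|U_t|\le k$, where $V_t$ refers to $\mathcal H_t$.

*Step 3: most batches miss little.* Define three indicators:

- $F_t=1$ if $\lambda_a^t(E_t)>\varepsilon/4$ for some $a$;
- $X_t=1$ if $u_{t,a}\in E_t$ for some $a$;
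- $X_t'=1$ if, for some $a$, both $u_{t,a}\in E_t$ and $|V_t(u_{t,a})|\le k$.

The variable $X'_t$ is a function of the draws alone. Each $\lambda_a$ is a nonnegative combination of $\mu_0$ and $\mu_1$. Lemmas 2 and 3 therefore show that, given the draws up to $v_t$, $X'_t=1$ with probability at most $2\eta$.

Given both those draws and the answers on $S_t$, $F_t$ is determined and $X_t=1$ with probability at least $\varepsilon F_t/4$. Iterating in these two filtrations gives
$$\mathbb E\exp\Big(\sum_tX'_t-4\eta T\Big)\le1,\qquad\mathbb E\exp\Big(\frac\varepsilon8\sum_tF_t-\sum_tX_t\Big)\le1 .$$
By Markov's inequality we may assume that both exponents are at most $\log(16/\delta)$. By Step 2, $X_t=X_t'$ for all $t$. Hence
$$\sum_tF_t\le\frac T4+\frac{16}\varepsilon\log\frac{16}\delta\le\frac T2 .$$

*Step 4: the total exposed disagreement is small.* Let
$$\chi_{t,a}=\lambda_a^t\{u:c_i(u)\ne c_i(w)\text{ for some }i\in B_t\}.$$
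Fix $a$, put $\alpha=1/\log N<1/2$, and define
$$\Phi_t=\sum_Q\big(\lambda_a(Q)\Lambda_t(Q)\big)^{1-\alpha}.$$
By (1) and Hölder's inequality, $\mathbb E\xi^{1-\alpha}\le e^{-\kappa\alpha}\le1-\kappa\alpha/2$. The share of cell $Q$ in $\Phi_t$ is at least $\lambda_a^t(Q)/N^\alpha=\lambda_a^t(Q)/e$. So, given $w$ and everything before $B_t$ is queried,
$$\mathbb E\,\Phi_{t+1}\le\Phi_t\exp(-\kappa\alpha\chi_{t,a}/6).$$

We have $\Phi_1\le2e$. Except with probability $\delta/32$, therefore,
$$\Phi_{T+1}\exp\Big(\frac{\kappa\alpha}6\sum_t\chi_{t,a}\Big)\le\frac{64e}\delta .$$
The true cell gives $\Phi_{T+1}\ge\delta\pi(Q^*)$, and $\pi(Q^*)\ge\delta/(32N)$ except with probability $\delta/32$. Treating both values of $a$, we may assume
$$\sum_t(\chi_{t,0}+\chi_{t,1})\le CL^2/\kappa,\tag{2}$$
where $C$ does not depend on $C_0$.

*Step 5: some round is settled.* Suppose round $t$ is not settled and $F_t=0$. Then for some $a$, the measure $\lambda_a^t$ gives mass above $\varepsilon/4$ to points that disagree with $b_t$ on $B_t$. If $w$ agrees with $b_t$ on $B_t$, then $\chi_{t,a}>\varepsilon/4$. If it does not, then $\chi_{t,0}\ge1/3$ by Step 1.

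With no settled round, Step 3 would make the left side of (2) at least $\varepsilon T/8$. This is impossible for large $C_0$. So a first settled round $\sigma\le T$ exists with probability at least $1-\delta/2$.

*Step 6: a settled round is enough.* Whether a round is settled is determined by the policy's information after its vote. Condition on that information in round $\sigma$. The draws depend on $w$ only through observed answers, so $w$ has conditional law $\pi^\sigma$. The definition of $\lambda_a$ turns the settled condition into
$$\pi^\sigma(\Omega_a\cap D_\sigma)\ge(1-\varepsilon/2)\,\pi^\sigma(\Omega_a)-\varepsilon\delta/2,\qquad a=0,1 .$$

All $w\in D_\sigma$ give the unqueried answers the same law. Even the best rule that sees all answers therefore has conditional error at least $\min_a\pi^\sigma(\Omega_a\cap D_\sigma)$. Taking expectations,
$$(1-\varepsilon/2)\;\mathbb E\big[\min_a\pi^\sigma(\Omega_a);\ \sigma\le T\big]\le\gamma^*+\varepsilon\delta/2 .$$
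The policy's final Bayes action is at least as good, on average, as the action it could have taken in round $\sigma$. Hence
$$\gamma\le(1+\varepsilon)(\gamma^*+\varepsilon\delta/2)+\delta/2\le(1+\varepsilon)\gamma^*+\delta .\qquad∎$$

## Appendix C. Exact Comparisons

**Proof of Theorem 2.** Fix $a(b)$ and $B(b)$ as functions of $b$. An error implies $w\in\Omega_{a(b)}\cap P_{B(b)}(b)$ for some $b$. Therefore
$$\gamma\le\sum_b\mu_{a(b)}\big(P_{B(b)}(b)\big)\le(1+\varepsilon)\sum_b\min_a\mu_a\big(P_{[n]}(b)\big)=(1+\varepsilon)\gamma^*.$$

Each step that does not stop multiplies the $\pi$-mass of the parameters consistent with the answers by at most $2/3$. This set always contains the true cell $Q^*$, and $\mathbb E\log(1/\pi(Q^*))\le\log N$. So the expected number of such steps is at most $2.5\log N$. Adding the final step and multiplying by the certificate size proves the bound for polynomial features.

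For the first bound, consider a step of type (ii). Put the current posterior, which is log-concave, in isotropic position. By F1 and F2, a halfspace $\{\langle v,u\rangle<s\}$ with $|v|=1$ has mass at most $1-1/e+\max(s,0)$. Each halfspace $\{c_i=b_i\}$ has mass above $2/3$, so it contains the ball of radius $1/30$ about the origin.

By F2, the step then stops with conditional probability at least $c_d$. There are thus at most $1/c_d$ expected steps of type (ii), and each step of type (i) costs one query. ∎

**Proof of Corollary 1.** Let $\tau_q$ be the Taylor polynomial of $\tau$ at the origin, of degree $q$. Its $d\le(q+1)^p$ coefficients form a nondegenerate Gaussian vector, because the spectral density is positive. Their posterior is log-concave by Prékopa's theorem that marginals preserve log-concavity.

Let $v^2$ be the prior variance of $\tau(x)$. For any of the $n+1$ points $x$, the $j$th derivative of $s\mapsto\tau(sx)$ has variance at most $v^2\varrho^{2j}(2j-1)!!\le v^2(2\varrho^2)^jj!$. With $j=q+1$, Taylor's formula gives
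$$\|\tau(x)-\tau_q(x)\|_{L^2}\le v\,(2e\varrho^2/j)^{j/2}\le v\,e^{-j}.$$
Two centered jointly Gaussian variables differ in sign with probability equal to the angle between them in $L^2$, as a fraction of a straight angle. Here this is at most $e^{-j}$. So all $n+1$ signs agree, except with probability $\delta'\le\delta/(3n)$.

Run the policy of Theorem 2 for $\tau_q$, and stop arbitrarily if the answers become impossible under that model. The benchmark for $\tau_q$ is at most $\gamma^*+\delta'$, so
$$\gamma\le(1+\varepsilon)(\gamma^*+\delta')+\delta'\le(1+\varepsilon)\gamma^*+\delta .$$
The exceptional event adds at most $n\delta'\le1$ expected queries. Substituting $d\le(q+1)^p$ in Theorem 2 gives the query bound. ∎

## Appendix D. Lower Bounds

**Proof of Theorem 3.** For (a) we give one instance for each term and take the harder of the two.

*The term $\log n$.* Use only three coordinates. For $\lfloor n/2\rfloor$ equally spaced angles $\phi$, include the features $(\cos\phi,\sin\phi,0)$ and $(\cos\phi,\sin\phi,n^{-1/2})$. Here and below, duplicates fill the database to size $n$. Let the target effect be $w_3$.

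A pair with different labels reveals the sign of $w_3$. Such a pair exists unless $|w_3|\le C|(w_1,w_2)|/\sqrt n$. Thus $\gamma^*\le C/\sqrt n$.

Truncate a policy with $m$ expected queries after $4m$ queries. This changes its error by at most $1/4$. For each value of its random seed, the truncated tree involves at most $2^{4m}$ units. The reflection $w_3\mapsto-w_3$ preserves $\pi$, reverses the correct action, and changes any given label with probability at most $C/\sqrt n$. Hence $\gamma\ge1/4-C2^{4m}/\sqrt n$, which forces $m=\Omega(\log n)$.

*A hidden shell.* The remaining arguments use the standard spherical example. The exponent in (b) also arises for learning a whole classifier in Sharma (2026).

Write $w=(w_0,w')$ and $y=w'/w_0$. Let $\psi(x)=(1,-x)$ for $x$ on the unit sphere, and put $s=(d-2)/2$. All labels are equal on the double cone $\Gamma=\{|y|<1\}$.

Fix the database and the seed. Let $M$ be the number of queries made when every answer is 1. The expected number of queries is at least $\mathbb E M\cdot\pi(\Gamma)/2$.

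Put $h=c_d(M+1)^{-1/s}$, with $c_d$ small. The caps of angular radius $2\sqrt h$ around the $M$ queried points cover at most a quarter of the sphere. Call $w$ *hidden* if $w_0>0$, $1+h/2<|y|<1+h$, and the direction of $y$ lies outside these caps. Since $(1+h)\cos(2\sqrt h)<1$, a hidden $w$ makes every answer 1.

Given $w_0>0$, the direction of $y$ is uniform and independent of $|y|$, whose density is bounded below near 1. So the hidden points with either sign of $w'_1$ have mass at least $c_dh$.

*The term $\varepsilon^{-s}$.* Let the target effect be $w'_1$. Let the database be an $(\varepsilon^3/2)$-net of the sphere that is symmetric under reflection of the first coordinate. A mirror pair with different labels reveals the sign of $w'_1$.

Scale $w$ so that $|w'|=1$. Suppose $|w_0|\le1-\varepsilon$ and $\beta=|w_1'|\ge\varepsilon$. Take the unit vector $x$ with $x_j=w_0w'_j$ for $j\ge2$ and $x_1>0$. Then $x_1\ge\beta$, and the effects at $x$ and its mirror image are $w_0\beta^2\mp w'_1x_1$. These have opposite signs and magnitudes at least $\varepsilon^3$. A nearby mirror pair of the net therefore has different labels.

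The remaining $w\notin\Gamma$ have mass at most $C_d\varepsilon$, so $\gamma^*\le\pi(\Gamma)/2+C_d\varepsilon$.

Every policy errs on half of $\Gamma$, and on the hidden points of one sign. Jensen's inequality gives
$$\gamma\ge\pi(\Gamma)/2+c_d(\mathbb EM+1)^{-1/s}.$$
Hence $\gamma\le(1+\varepsilon)\gamma^*$ forces $\mathbb EM+1\ge c_d\varepsilon^{-s}$. This proves (a).

*Part (b).* The one-inclusion predictor for a class of VC dimension $d$ has expected error at most $d/(n+1)$ (Haussler et al., 1994). This bounds the average of $\gamma^*$.

The queries now do not depend on $\tilde x$, so neither does the hidden set. Let $e(\tilde x)$ be the mass of hidden $w$ with $\langle y,\tilde x\rangle>1$. When all answers are 1, action 0 errs on mass at least $\pi(\Gamma)/2$, and action 1 errs on mass at least $e(\tilde x)$. Either way the error is at least $c_d\,e(\tilde x)$.

For each hidden $w$, the targets with $\langle y,\tilde x\rangle>1$ form a cap of measure at least $c_dh^s$. Thus $e(\tilde x)$ has average at least
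$$c_dh^{1+s}\ge c_d(M+1)^{-d/(d-2)}.$$
Jensen's inequality over the database and the seed completes the proof. ∎

## References

- Backurs, A., Blum, A., Gupta, N. (2020). Active local learning. *COLT*.
- Balcan, M.-F., Long, P. (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Bronshtein, E., Ivanov, L. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Chen, Y., Hassani, S. H., Krause, A. (2017). Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*.
- Clarkson, K., Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- Dasgupta, S. (2004). Analysis of a greedy active learning strategy. *NIPS*.
- De Loera, J., La Haye, R., Rolnick, D., Soberón, P. (2017). Quantitative combinatorial geometry for continuous parameters. *Discrete Comput. Geom.* 57.
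- Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69.
- Freund, Y., Seung, H. S., Shamir, E., Tishby, N. (1997). Selective sampling using the query by committee algorithm. *Machine Learning* 28.
- Golovin, D., Krause, A., Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NIPS*.
- Haussler, D., Littlestone, N., Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115.
- Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Ivanov, G., Naszódi, M. (2022). Functional John ellipsoids. *J. Funct. Anal.* 282. arXiv:2006.09934.
- Kane, D., Lovett, S., Moran, S., Zhang, J. (2017). Active classification with comparison queries. *FOCS*.
- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
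- Sharma, D. (2026). When can unlabeled data pools replace membership queries? arXiv:2610.41001.
- Sundin, I., Schulam, P., Siivola, E., Vehtari, A., Saria, S., Kaski, S. (2019). Active learning for decision-making from imbalanced observational data. *ICML*.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
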